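\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\m}{\mathbf{m}}

\begin{document}
\title{Which Optimisers Get a Free Lunch\\ under the Universal Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under a uniform prior, the values seen by any black-box optimiser are uniformly distributed. Under the universal prior, the values seen by a computable optimiser are universally distributed. We ask which other optimisers have this property, and hence almost no free lunch. A fixed search order has it if and only if its Kolmogorov complexity is bounded. When there are at least as many values as search points, an adaptive optimiser has it if and only if each target function and its sequence of observed values carry the same information, up to a constant. For fixed orders, and for adaptive optimisers on ranges of at least quadratic size, we determine the size of the free lunch in bits up to a constant factor. On ranges of fixed size the characterisation fails: adaptive optimisers can hide information from every performance measure.
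\end{abstract}

\section{Introduction}

A black-box optimiser probes an unknown function $f\colon X\to Y$ one point at a time and is judged on the list of values it sees. It can therefore be viewed as an operator that turns a distribution on functions into a distribution on lists \cite{Eng04}. The No Free Lunch (NFL) theorem says that every such operator fixes the uniform distribution \cite{WM97}. More generally, all optimisers perform alike exactly when the prior is invariant under all permutations of $X$ \cite{IT04}.

Solomonoff's universal distribution is not invariant in this way. Streeter \cite{Str03} and Everitt, Lattimore and Hutter \cite{ELH14} showed that it admits a free lunch, meaning that some two optimisers differ under some performance measure. The latter authors also proved ``almost NFL'' theorems. These imply that two computable optimisers differ by at most a constant factor under any decidable measure, and that arbitrary optimisers differ by at most a constant factor in expected optimisation time.

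These results do not say \emph{which} optimisers differ, or by how much. One direction is easy. A computable optimiser preserves Kolmogorov complexity up to a constant, so it fixes the universal distribution up to a constant factor. Our question is the converse. If an optimiser draws on knowledge that no short program supplies, must some performance measure reveal this? In other words, what are the approximate symmetries of the universal distribution?

We know of no earlier answer. NFL for restricted sets of algorithms has been studied by constructing function classes on which given algorithms agree \cite{WR08}, whereas here the prior is given. The closest result comes from computability theory: Kjos-Hanssen \cite{KH18} proved that a permutation of the integers that induces an automorphism of the Turing degrees is computable. His hypothesis concerns relative computability between infinite sequences. Ours only compares two numbers, the complexities of a finite input and output, and we need bounds that are uniform in their length. We borrow his idea of storing a message in the frequencies of the values, where no permutation can disturb it.

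We first define the size of an optimiser's free lunch and the amount of private information it uses (Section~\ref{sec:almost}). For non-adaptive optimisers the two agree up to a constant factor, and both can be read off from the search order (Section~\ref{sec:nonad}). It follows that each of the $|X|!$ search orders ties with only boundedly many others. For adaptive optimisers with $|Y|\ge|X|$, one quantity is bounded exactly when the other is (Section~\ref{sec:ad}). Finally we show that this last equivalence is false for every fixed $|Y|$ (Section~\ref{sec:hide}). All results hold for every reference machine.

\section{Preliminaries}

We use the setting of \cite{ELH14}. A \emph{problem context} consists of a search space $X$ and a range $Y$, which are finite sets of strings containing $0$ and $1$. Put $n=|X|$ and $q=|Y|$. We identify $X$ with $\{1,\dots,n\}$ and a function $f\colon X\to Y$ with its vector of values in $Y^n$. The \emph{histogram} of a vector records how often each value occurs. Logarithms are binary.

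An \emph{optimiser} $a$ chooses an unvisited point, given the context and the points and values seen so far. It is deterministic but need not be computable. Its \emph{result vector} $af\in Y^n$ lists the values of $f$ in the order in which $a$ sees them. The whole run can be replayed from $af$, so $f\mapsto af$ is a histogram-preserving bijection of $Y^n$.

A \emph{non-adaptive} optimiser ignores the values. It is a permutation $\sigma$ that probes $x$ at time $\sigma(x)$, so that $(\sigma f)(x)=f(\sigma^{-1}(x))$. The \emph{enumerator} $e$ is the identity permutation. A \emph{performance measure} gives each result vector a score $M(R)\ge0$, and the performance of $a$ under a prior $P$ is $M^P(a)=\sum_fP(f)M(af)$.

We need two standard counting tools. Suppose each of $N$ events has probability at most $p$, whatever the outcomes of the earlier ones. A union bound over subsets gives
\begin{equation}\label{eq:tail}
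\Pr[\text{at least $z$ of the events occur}]\le2^{-z}\qquad\text{for }z\ge6Np.
\end{equation}
The second tool is a form of the Johnson bound from coding theory.

\begin{lemma}[Packing]\label{le:pack}
A set of size at most $\lambda N$ contains at most $2\lambda$ subsets of size $N$ with pairwise intersections of size at most $N/(2\lambda)$.
\end{lemma}
\begin{proof}
Given $k$ such subsets, apply Cauchy--Schwarz to the sum of their indicator functions. This gives $(kN)^2\le\lambda N\,(kN+k^2N/(2\lambda))$, so $k\le2\lambda$.
\end{proof}

\section{The universal distribution}

Fix a universal prefix machine, and write $K(z)$ for the prefix complexity $K(z\,|\,X,Y)$ of a finite object $z$. All algorithms below receive the context as an input. Let $\mu(z)=2^{-K(z)}$. The \emph{universal distribution} $\m$ is $\mu$ normalised on $Y^n$, and the normalising factor is bounded.

Unless we say otherwise, constants depend only on the reference machine. We write $\gtrsim$ for an inequality up to a constant factor. The following facts can be found in \cite{LV08}.
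\begin{itemize}
\item (Dominance) If $\nu\ge0$ is lower semicomputable and has total mass $O(1)$, then $\mu\gtrsim\nu$. In particular, $\mu(w)\gtrsim\sum_{z:\phi(z)=w}\mu(z)$ for a fixed partial computable $\phi$.
\item (Indexing) If $z$ lies in a finite set $A$ computable from $w$, then $K(z|w)\le\log|A|+O(1)$. If $A$ is only enumerable from $w$, then $K(z|w)\le2\log|A|+O(1)$.
\item (Chain rule) With $u^*=(u,K(u))$, we have $K(u,v)=K(u)+K(v|u^*)+O(1)$.
\end{itemize}
A prefix $\rho\in Y^{n-t}$ is computable from $t$ and any extension $\rho r\in Y^n$, so dominance gives
\begin{equation}\label{eq:prefix}
\sum_{r\in Y^t}\mu(\rho r)\lesssim2^{K(t)}\mu(\rho).
\end{equation}

\section{Almost No Free Lunch}\label{sec:almost}

NFL asks for equal performance under all measures. As $\m$ is only determined up to constant factors, it is natural to measure the failure of NFL by a ratio.

\begin{definition}[Lunch size]
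In a given context, $L(a,b)$ is the least $c\ge0$ such that
\[
2^{-c}M^\m(b)\le M^\m(a)\le2^cM^\m(b)\quad\text{for all performance measures }M.
\]
The \emph{lunch size} of $a$ is $L(a)=L(a,e)$. \emph{Almost NFL} holds for $a$ on a family of contexts if $L(a)$ is bounded on that family.
\end{definition}

Since $M^\m(a)=\sum_R\m(a^{-1}R)M(R)$, the extreme ratios are attained by measures supported on one result vector. Hence
\begin{equation}\label{eq:L}
L(a,b)=\max_R\,\bigl|K(a^{-1}R)-K(b^{-1}R)\bigr|.
\end{equation}
Thus almost NFL says that the result vector is again distributed as $\m$, up to a constant factor. The lunch size $L(a)$ is the larger of
\[
L^+(a)=\max_f\,\bigl(K(af)-K(f)\bigr)\qquad\text{and}\qquad L^-(a)=\max_f\,\bigl(K(f)-K(af)\bigr).
\]
Both are non-negative. When low scores are good, $2^{L^-(a)}$ is the largest factor by which $a$ beats $e$, and $2^{L^+(a)}$ is the largest factor by which it loses. Replacing $e$ by another computable optimiser changes these quantities by a bounded number of bits.

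We compare the lunch size with a variant of the information distance \cite{BGLVZ98} between target and result.

\begin{definition}[Private information]
The \emph{private information} of $a$ is
\[
I(a)=\max_f\,\max\bigl\{K(af\,|\,f^*),\;K(f\,|\,(af)^*)\bigr\}.
\]
\end{definition}

This is the advice needed to pass between a target and its result vector by someone who does not know the optimiser. By the chain rule,
\begin{equation}\label{eq:I}
I(a)=\max_f\,\bigl(K(f,af)-\min\{K(f),K(af)\}\bigr)+O(1).
\end{equation}
Writing $K(a)$ for the complexity of the decision table of $a$ in the context, we obtain the easy direction:
\begin{equation}\label{eq:easy}
L(a)\le I(a)+O(1)\le K(a)+O(1).
\end{equation}

The second inequality has no converse for adaptive optimisers. Take an optimiser that follows $e$, except that it orders the last two points by an incompressible table indexed by the earlier values. It has $I(a)=O(1)$ and $K(a)\ge q^{n-2}-O(1)$.

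The first inequality has no converse for general bijections. We may shuffle functions with equal histograms and equal complexities at will without changing $\m$. A converse must therefore use the fact that an optimiser reads its target one point at a time.

\section{Non-adaptive optimisers}\label{sec:nonad}

There are two ways to account for what a search order does to a point: say when the point is probed, or give its value. The cheapest combination costs
\[
J(\sigma)=\min_{S\subseteq X}\,\bigl(K(\sigma|_{X\setminus S})+|S|\log q\bigr),
\]
where the description of the restriction includes its domain. This turns out to be the lunch size.

\begin{theorem}[Lunch size of a search order]\label{th:nonad}
For every context and every non-adaptive optimiser $\sigma$, the numbers $L^+(\sigma)+1$, $L^-(\sigma)+1$, $I(\sigma)+1$ and $J(\sigma)+1$ are within constant factors of each other.
\end{theorem}

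The proof tests $\sigma$ on a simple class of functions that has almost no symmetry.

\begin{lemma}\label{le:code}
There is an absolute constant $n_0$ such that for $n\ge n_0$ a non-empty set $C\subseteq Y^n$ with the following properties can be computed from the context.
\begin{enumerate}
\item[(i)] Distinct members of $C$ differ at more than $n/20$ points.
\item[(ii)] If $|S|\le n/40$, every pattern in $Y^S$ has at least $\frac12q^{-|S|}|C|$ extensions in $C$.
\item[(iii)] If a permutation $\psi$ moves $s$ points, then $|C\cap\psi C|\le24\,q^{-s/20}|C|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw $f_1,\dots,f_N$ independently and uniformly, with $N=\lceil q^{n/10}\rceil$. We show that each property fails with probability tending to $0$ as $n\to\infty$, uniformly in $q$. Exhaustive search then finds $C$.

A given pair violates (i) with probability at most $2^{0.29n}q^{-0.95n}\le q^{-0.66n}$, and there are at most $4q^{0.2n}$ pairs. By Chernoff's bound, a given pattern violates (ii) with probability at most $\exp(-q^{3n/40}/8)$, and there are at most $(q+1)^n$ patterns.

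For (iii), fix $\psi$. Call $j$ bad if $\psi f_j=f_j$, or if $f_j=\psi^{\pm1}f_i$ for some $i<j$. The permutation has at most $n-s/2$ cycles. Given the earlier draws, $j$ is therefore bad with probability at most $q^{-s/2}+2Nq^{-n}\le2q^{-s/2}$. Apply \eqref{eq:tail} with $z=12Nq^{-s/20}\ge q^{n/20}$. Except with probability $n!\,2^{-q^{n/20}}$, every $\psi$ has fewer than $z$ bad indices. Each member of $C\cap\psi C$ gives an equation $f_j=\psi f_i$ whose larger index is bad, and by (i) an index occurs in at most two such equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nonad}]
Given $\sigma|_{X\setminus S}$, either of $f$ and $\sigma f$ determines all but $|S|$ entries of the other. Thus $L^\pm(\sigma)\le I(\sigma)+O(1)\le J(\sigma)+O(1)$. Moreover, $L^-(\sigma)=L^+(\sigma^{-1})$ and $J(\sigma^{-1})=J(\sigma)+O(1)$. It remains to prove $J(\sigma)=O(L^+(\sigma)+1)$. For $n<n_0$ this is clear, as $K(\sigma)=O(1)$.

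We first find a simple permutation close to $\sigma$. Take $C$ from Lemma~\ref{le:code} and let $N=|C|$. Its members have complexity at most $\log N+O(1)$. So for a positive integer $c=L^+(\sigma)+O(1)$,
\[
\sigma C\subseteq G=\{g\in Y^n:K(g)\le\log N+c\},\qquad\text{and}\qquad|G|\le2^cN.
\]
Let $s_0=20(c+6)/\log q$. If $s_0>n/40$, then $S=X$ gives $J(\sigma)=O(c)$, so assume $s_0\le n/40$.

Given $c$, enumerate the permutations $\pi$ with $\pi C\subseteq G$. Keep each one that differs at more than $s_0$ points from all those kept before. By (iii), the kept sets $\pi C$ have pairwise intersections of size at most $24\cdot2^{-c-6}N\le N/2^{c+1}$. By Lemma~\ref{le:pack}, at most $2^{c+1}$ are kept, so each kept permutation has complexity $O(c)$. Since $\sigma$ is enumerated at some point, there is a kept $\pi$ for which the set $S$ of points moved by $\psi=\pi^{-1}\sigma$ has size at most $s_0$. In particular, $|S|\log q=O(c)$.

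Next we show that $S$ is simple. For $p\in Y^S$, let $D_p\subseteq S$ be the set on which $p$ and $\psi p$ differ. If $f\in C$ extends $p$, then $f$ and $\psi f$ differ exactly on $D_p$. By (i), $f$ is the only member of $C$ within distance $n/40$ of $\psi f$, so a fixed algorithm computes $D_p$ from $\psi f$. Also, $\psi f=\pi^{-1}(\sigma f)$ has complexity at most $\log N+O(c)$. Dominance and (ii) give
\[
\mu(D_p)\gtrsim\sum_{f\in C,\ f|_S=p}\mu(\psi f)\ge\tfrac12q^{-|S|}\,2^{-O(c)}=2^{-O(c)}.
\]
Let $p$ alternate between $0$ and $1$ along each cycle of $\psi$ in $S$. Then $D_p$ misses only the starting point of each odd cycle. Starting one step later gives a pattern $p'$ with $D_p\cup D_{p'}=S$. Hence $K(S)=O(c)$. As $\sigma$ agrees with $\pi$ outside $S$, we conclude that $J(\sigma)=O(c)$.
\end{proof}

\begin{corollary}[Symmetries of $\m$]\label{co:sym}
Let $c\ge2$. If $L(\sigma)\le c$, then $K(\sigma)=O(c\log c)$. In particular, almost NFL holds for a non-adaptive optimiser if and only if its complexity is bounded. Furthermore, for every non-adaptive $\pi$, at most $2^{O(c\log c)}$ non-adaptive $\sigma$ satisfy $L(\sigma,\pi)\le c$.
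\end{corollary}
\begin{proof}
The optimal $S$ in $J(\sigma)$ has size $O(c)$, and $\log|S|!$ more bits complete a description of $\sigma$. The equivalence then follows from \eqref{eq:easy}. For the last claim, \eqref{eq:L} gives $L(\sigma,\pi)=L(\pi^{-1}\sigma)$.
\end{proof}

The order $c\log c$ is optimal in both bounds. For $q=2$, all $s!$ permutations of the first $s$ points have lunch size $O(s)$, and one of them has complexity at least $\log s!$.

The free lunch theorem of \cite{ELH14} says that on large search spaces the $n!$ search orders do not all tie. By Corollary~\ref{co:sym}, each ties with at most a constant number of others, however large $n$ is. Theorem~\ref{th:nonad} also shows that a trace of NFL survives: an order that beats $e$ by a large factor under one measure loses by a fixed positive power of that factor under another.

\section{Adaptive optimisers}\label{sec:ad}

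An adaptive optimiser may behave innocently on a test class such as $C$ and use its private information elsewhere. We therefore test each run separately, shortly before it ends.

\begin{theorem}[Almost NFL on large ranges]\label{th:large}
Let $a$ be any optimiser and let $c=L(a)+2$.
\begin{enumerate}
\item[(i)] If $q\ge n$, then $I(a)=O(c\log c)$. On such contexts, almost NFL holds for $a$ if and only if $I(a)$ is bounded.
\item[(ii)] If $q\ge n^2$, then $L(a)+1$ and $I(a)+1$ are within constant factors of each other.
\end{enumerate}
\end{theorem}

Suppose the optimiser has seen the values $\rho$ and has $t$ points left. Continuations that encode a fingerprint of $\rho$ are unusually probable under $\m$. If the lunch size is small, the functions that produce them are unusually probable too. The optimiser can change neither the histogram of a continuation nor the number of continuations in a set. A fingerprint written in these two quantities can therefore be read on the function side.

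Accordingly, a \emph{signal} of length $t$ is a pair $(h,j)$ such that $j\ge0$ is an integer and at least $2^j$ vectors in $Y^t$ have histogram $h$. Let $\Sigma_t$ be the set of signals. Counting only those with $j=0$ gives
\begin{equation}\label{eq:signals}
|\Sigma_t|\ge\binom{q+t-1}{t}=\prod_{i=1}^t\frac{q+i-1}{i}.
\end{equation}

\begin{lemma}\label{le:main}
Let $k=2L(a)+k_0$, where $k_0$ is a sufficiently large integer constant. Let $t$ be the least integer in $[2,n]$ with
\begin{equation}\label{eq:t}
|\Sigma_t|\ge2^{5k}n\lceil\log q\rceil,
\end{equation}
or $t=n$ if there is none. Then $I(a)=O(k+t\log n)$. If $q\ge n$, then $I(a)=O(k+t\log t)$.
\end{lemma}
\begin{proof}
Since $af$ is a rearrangement of $f$, we always have $I(a)\le\log n!+O(1)$. We may thus assume $t<n$. Both $k$ and $t$ have complexity $O(\log k)$. We choose $k_0\ge8$ so that the terms $L(a)+O(\log k)$ below are smaller than $k$.

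Fix $f$ and write $af=\rho r_0$ with $r_0\in Y^t$. Let $U$ be the set of the last $t$ points probed, and let $\tau=f|_{X\setminus U}$. The partial function $\tau$ does not record the order of probing. The optimiser maps the extensions $\tau\cup g$, $g\in Y^U$, bijectively to the vectors $\rho r$, $r\in Y^t$. Corresponding $g$ and $r$ have the same histogram.

\emph{Fingerprints.} Put $\lambda=4^k$, $w=12\lambda$ and $N=wn\lceil\log q\rceil$. By \eqref{eq:t} there are $N$ disjoint groups of $w$ signals. For each $\rho'\in Y^{n-t}$, form a set $H_{\rho'}$ by picking one signal at random from each group. By \eqref{eq:tail}, two given sets share $6N/w=N/(2\lambda)$ or more signals with probability at most $q^{-6n}$. So there is a choice in which no two do. Fix the first such choice, which is computable from $k$.

\emph{Recovering $\rho$ from $\tau$.} For a signal $(h,j)$, sort the numbers $\mu(\tau\cup g)$ over all $g$ with histogram $h$, and let $\alpha(h,j)$ be $2^j$ times the $2^j$-th largest. The function $\alpha$ is lower semicomputable given $\tau$. A non-increasing non-negative sequence satisfies $\sum_j2^jp_{2^j}\le2\sum_ip_i$. With \eqref{eq:prefix} this gives
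\[
\sum_{(h,j)}\alpha(h,j)\le2\sum_g\mu(\tau\cup g)\le2^{L(a)+1}\sum_r\mu(\rho r)\le2^k\mu(\rho).
\]
Hence the set $G$ of signals with $\alpha(h,j)>2^{-k}\mu(\rho)/N$ has size at most $\lambda N$.

We claim that $H_\rho\subseteq G$. Let $(h,j)\in H_\rho$, and let $r$ be among the first $2^j$ vectors with histogram $h$. We can describe $\rho r$ by giving $\rho$, $k$, the index of $(h,j)$ in $H_\rho$, and $j$ further bits. Thus
\[
K(\rho r)\le K(\rho)+\log N+j+O(\log k).
\]
The $2^j$ preimages of these vectors obey the same bound with $L(a)$ added. Therefore $\alpha(h,j)\ge2^{-L(a)-O(\log k)}\mu(\rho)/N$, which proves the claim.

By Lemma~\ref{le:pack}, at most $2\lambda$ vectors $\rho'$ have $H_{\rho'}\subseteq G$. They can be enumerated from $\tau$, $k$ and $K(\rho)$. Hence $K(\rho\,|\,\tau,K(\rho))=O(k)$.

\emph{Finishing the run.} Let $d=K(\tau)-K(\rho)$. The last bound gives $K(\rho|\tau^*)=O(k+|d|)$, and then the chain rule gives $K(\tau|\rho^*)=O(k+|d|)$. The pair $(f,af)$ is determined by $\rho$, $r_0$, $\tau$ and an ordering of $U$. So
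\begin{align*}
K(f,af)&\le K(\rho)+K(r_0|\rho^*)+K(\tau|\rho^*)+\log t!+O(1)\\
&\le K(af)+O(k+|d|+t\log t).
\end{align*}
As $K(af)\le K(f)+k$, by \eqref{eq:I} it only remains to bound $|d|$.

The extension of $\tau$ by zeros has result vector $\rho0^t$. Its complexity is therefore $K(\rho)\pm O(k)$. It is computable from $\tau$, and together with $U$ it determines $\tau$. Thus $-O(k)\le d\le O(k)+t\log n$, which proves the first assertion.

When $q\ge n$, we avoid paying for $U$ by marking it with a rare value. For $i<q/2$, each $i$-subset of $Y$ has $q-i\ge i+1$ supersets of size $i+1$, and each $(i+1)$-subset has $i+1$ subsets of size $i$. Hall's theorem therefore gives an injection $V\mapsto V\cup\{y_V\}$ from $i$-subsets to $(i+1)$-subsets. Fix the first one for each $i$.

Let $V$ be the set of values occurring at least $t$ times in $\rho$. As $t\ge2$, we have $|V|<n/2\le q/2$. Let $f'$ extend $\tau$ by the constant $y_V$. Its result vector $\rho\,y_V^{\,t}$ is computable from $\rho$, so $K(f')\le K(\rho)+O(k)$. The values occurring at least $t$ times in $f'$ form the set $V\cup\{y_V\}$, which determines $y_V$. This value occurs fewer than $2t$ times in $f'$, so $2t$ more bits identify $U$ and hence $\tau$. Thus $d\le O(k+t)$, which proves the second assertion.
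\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
Let $k=O(c)$ and $t$ be as in Lemma~\ref{le:main}. If $t>2$, then $t-1$ violates \eqref{eq:t}. For $q\ge n$, the first two factors in \eqref{eq:signals} have product at least $n\lceil\log q\rceil/2$, and every factor with $i\le n$ is at least $3/2$. Hence $(3/2)^{t-3}\le2^{5k+1}$, so $t=O(k)$. For $q\ge n^2$, every such factor is at least $n\ge t$. Hence $t^{t-3}\le2^{5k+1}$, so $t\log t=O(k)$. Both parts now follow from Lemma~\ref{le:main} and \eqref{eq:easy}.
\end{proof}

Lemma~\ref{le:main} also limits private information on smaller ranges. The first case below includes the range of a function that counts the ones in a bit string.

\begin{corollary}\label{co:small}
If $q\ge\log n$ and $L(a)=O(\log n)$, then $I(a)=O(\log^2n)$. If $q$ is fixed and $L(a)=O(1)$, then $I(a)=O(n^{1/q}\log n)$. The constants in the conclusions depend on those in the hypotheses.
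\end{corollary}
\begin{proof}
In the first case put $l=\lceil\log n\rceil\le q$. By \eqref{eq:signals}, $|\Sigma_t|\ge\frac ql\binom{l+t-1}{t}\ge\frac ql(t/l)^{l-1}$. So \eqref{eq:t} holds once $t/l$ is a large enough constant. In the second case, $\Omega(t^{q-1})$ histograms have at least $t/4$ zeros and at least $t/4$ ones. Each belongs to at least $2^{t/4}$ vectors. So $|\Sigma_t|=\Omega(t^q)$, and $t=O(n^{1/q})$ suffices.
\end{proof}

\section{Hidden information}\label{sec:hide}

Theorem~\ref{th:large} cannot hold without some condition on the range. In this section and the Appendix, $q\ge2$ is fixed and constants may depend on it. As usual, $\log^*n$ is the number of times the logarithm must be applied to bring $n$ down to at most $1$.

\subsection{Bounded lunch size}

\begin{theorem}[Hidden information]\label{th:hide}
There is an optimiser with $L(a)=O(1)$ and $I(a)\ge\log\log^*n-O(1)$ on all contexts with $|Y|=q$.
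\end{theorem}

The proof is a game against the enumeration of short programs, in the style of \cite{MMSV10}. Whenever the current optimiser turns out to use little private information, we change it. Each change is made on a new part of the search space, and this keeps the total effect on the distribution bounded.

\begin{proof}
Cut $X$ into consecutive segments $X_1,\dots,X_N$ such that
\[
|X_i|\ge4(4Nv_i+1)^{v_i},\qquad\text{where }v_i=2q^{|X_{i+1}|+\dots+|X_N|}.
\]
Use the first such cutting with the largest possible $N$, and take $a=e$ if $n$ is too small for any. The required size of a segment is at most doubly exponential in $N$ plus the total size of the later ones. Hence $N=\Omega(\log^*n)$.

A \emph{needle} on a segment is a vector with a single $1$ and zeros elsewhere. Let $F$ be the set of functions that are needles on all segments. Let $F_i$ be the set of functions whose first non-needle segment is $X_i$.

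An \emph{$i$-move} is a bijection $\psi$ of $Y^n$ of the following kind. If the first $i-1$ segments of $f$ form a tuple $u$ of needles, then $\psi$ rearranges segment $i$ by a permutation $\psi_u$ of $X_i$. Otherwise it fixes $f$. Any composition of moves preserves $F$ and each $F_i$. It is also an optimiser, since it can probe the segments in turn, each in an order determined by the earlier values.

\emph{Choosing a move.} Let $b$ be a composition of moves and let $0\le\beta\le\mu$ be a rational function on $Y^n$. We claim that from $b$, $\beta$ and $i$ one can compute an $i$-move $\psi$ that changes at least half of the members of $F$ and satisfies
\begin{equation}\label{eq:move}
\sum_f\Bigl(|\beta(\psi f)-\beta(f)|+|\beta(b\psi f)-\beta(bf)|\Bigr)\le4\mu(F_i)+\frac2N.
\end{equation}
For each tuple $u$ and each $x\in X_i$, consider the functions $f$ that begin with $u$ followed by the needle at $x$. List their values $\beta(f)$ and $\beta(bf)$ in a vector $p_{u,x}\in\mathbb R^{v_i}$, indexed by the later segments. Let $\bar p_u$ be the average of $\|p_{u,x}\|_1$ over $x$.

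At least three quarters of the points $x$ have $\|p_{u,x}\|_1\le4\bar p_u$. Their vectors lie in at most $(4Nv_i+1)^{v_i}\le|X_i|/4$ grid cells of side $\bar p_u/(Nv_i)$, or in a single cell if $\bar p_u=0$. Pair up the points within each cell, and let $\psi_u$ swap the pairs. This moves at least half of $X_i$.

Paired vectors are within $\bar p_u/N$ in the $1$-norm. So functions beginning with $i$ needles contribute at most $\sum_u|X_i|\bar p_u/N\le2/N$ to \eqref{eq:move}. The invariant set $F_i$ contributes at most $4\mu(F_i)$, and $\psi$ fixes all other functions. This proves the claim.

\emph{The optimiser.} Let $0=\mu_0\le\mu_1\le\cdots$ be computable rational approximations converging to $\mu$. Start with $a_0=e$. Given $a_{i-1}$, wait for a new stage $s$ at which
\[
\mu_s(f,a_{i-1}f)>\frac{2}{N|F|}\qquad\text{for all }f\in F.
\]
Then set $a_i=a_{i-1}\psi_i$, where $\psi_i$ is the $i$-move for $b=a_{i-1}$ and $\beta=\mu_s$.

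Moves of index below $j$ leave segment $j$ alone. So $\psi_jf\ne f$ implies $a_jf\ne a_if$ for all $i<j$. If all $N$ waits ended, there would thus be at least $N|F|/2$ distinct pairs of weight more than $2/(N|F|)$, which is impossible. Let $a$ be the optimiser for which the wait never ends. Some $f\in F$ has $K(f,af)\ge\log(N|F|)-1$, while $K(f)\le\log|F|+O(1)$. By \eqref{eq:I}, $I(a)\ge\log N-O(1)$.

\emph{The lunch size.} During the construction, follow the function $f\mapsto\mu_s(bf)+\mu_s(b^{-1}f)$, where $s$ is the current stage and $b$ the current optimiser. Its pointwise supremum $\nu$ over time is lower semicomputable.

The function starts at zero. The increases of $\mu_s$ change it by at most $2$ in total in the $1$-norm. The $i$th move changes it by at most the left side of \eqref{eq:move}, as one sees by reindexing the sum for the inverse term. Since the $F_i$ are disjoint, $\sum_f\nu(f)\le2+4+2$. Dominance now gives
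\[
\mu(f)\gtrsim\nu(f)\ge\mu(af)+\mu(a^{-1}f)\qquad\text{for all }f,
\]
so $L(a)=O(1)$.
\end{proof}

\subsection{Sublinear lunch size}

If a larger lunch size is allowed, almost everything can be hidden. The next optimiser preserves the compression rate of \emph{every} target, although on most targets its result vector is nearly independent of the target.

\begin{theorem}[Nearly independent results]\label{th:indep}
There is an optimiser such that, on contexts with $|Y|=q$, we have $L(a)=o(n)$ and $K(af\,|\,f^*)\ge n\log q-o(n)$ for all but an $o(1)$ fraction of the functions $f$.
\end{theorem}

Since $I(a)\le n\log q+O(1)$ for every optimiser, this is asymptotically the most private information possible. By Theorem~\ref{th:nonad}, no non-adaptive optimiser behaves in this way. The proof is given in the Appendix.

\section{Conclusion}

We asked which optimisers leave the universal distribution unchanged up to a constant factor. Among search orders, they are exactly those of bounded complexity (Corollary~\ref{co:sym}). Among adaptive optimisers with $|Y|\ge|X|$, they are exactly those with bounded private information (Theorem~\ref{th:large}). In both cases, preserving the amount of information in every target forces an optimiser to preserve the information itself. Adaptivity and a fixed range together break this principle (Theorems~\ref{th:hide} and~\ref{th:indep}).

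Like the classical characterisation of NFL, these results quantify over all performance measures. The measure that exposes an optimiser need not be decidable, and a large lunch size does not imply a short optimisation time.

We have not determined how much information can be hidden at bounded lunch size on a fixed range. The answer lies between $\log\log^*n-O(1)$ and $O(n^{1/q}\log n)$. Nor do we know how slowly the range may grow before the equivalence in Theorem~\ref{th:large} fails.

\section*{Appendix}

This appendix proves Theorem~\ref{th:indep} with the help of two lemmas. A distribution on $Y^w$ is \emph{block uniform} if vectors with the same histogram are equally likely. The first lemma is a standard compactness argument. In NFL terms, it says that every large problem has a subspace with nearly no free lunch.

\begin{lemma}\label{le:ramsey}
For every $w$ there is an $n_w$ such that any $n_w$ random variables with values in $Y$ include $w$ whose joint distribution is pointwise within $q^{-w}$ of a block uniform one.
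\end{lemma}
\begin{proof}
Suppose there are arbitrarily large counterexamples. For each $j$, Ramsey's theorem selects $j$ variables from one of them such that, for every $i\le j$, all increasing $i$-tuples have distributions within $1/j$ of each other. Along a subsequence, the distribution of the first $i$ variables converges for every $i$. The limit is an infinite random sequence all of whose subsequences have the same distribution. By Ryll-Nardzewski's theorem \cite[Theorem~1.1]{Kal05}, such a sequence is exchangeable. Its first $w$ terms are thus block uniform, a contradiction.
\end{proof}

Let $\nu_w$ be the distribution on $Y^w$ that picks a histogram uniformly and then picks a vector with that histogram uniformly. There are at most $H=(w+1)^q$ histograms, so every block uniform distribution is at most $H\nu_w$ pointwise. In particular, $q^{-w}\le H\nu_w$. For a multiple $W$ of $w$, cut $W$ positions into consecutive \emph{chunks} of length $w$. Let $\nu$ be the distribution on $Y^W$ that draws each chunk independently from $\nu_w$.

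\begin{lemma}\label{le:steer}
For every $\varepsilon>0$ there is a $w$ such that the following holds for all large multiples $W$ of $w$. For every positive distribution $P$ on $Y^W$ there are optimisers $b_P$ and $b'_P$ on $W$ points with
\[
P(g)\le2^{\varepsilon W}\nu(b_Pg)\qquad\text{and}\qquad P(b'_Pg)\le2^{\varepsilon W}\nu(g)\qquad\text{for all }g\in Y^W.
\]
\end{lemma}
\begin{proof}
While at least $n_w$ points remain, $b_P$ applies Lemma~\ref{le:ramsey} to $P$ conditioned on its observations and probes the $w$ points obtained. Their conditional distribution is at most $2H\nu_w$. It probes the last points in any order. Multiplying over the chunks of the result vector gives
\[
P(g)\le(2H)^{W/w}q^{n_w}\,\nu(b_Pg).
\]

The optimiser $b'_P$ groups its probes by their predicted outcome, much as context-sorting compressors group symbols. Regard $P$ as a distribution on result vectors, and let $p$ be the conditional distribution of the next result. Round it to the distribution $\hat p$ proportional to $\lceil wp(\cdot)\rceil$. Then $p\le(1+q/w)\hat p$, and there are at most $H$ possible $\hat p$. The optimiser probes the next point of the unfinished chunk labelled $\hat p$. If there is none, it gives this label to an untouched chunk and starts on that. If no untouched chunk is left either, at most $H$ chunks are unfinished, and it completes the run in any order.

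The probability $P(b'_Pg)$ is a product of conditional probabilities, one per probe. Group these by the chunk probed. For a chunk with label $\hat p$ and values $z$ that was finished before the final phase, the product is at most $(1+q/w)^w\prod_i\hat p(z_i)\le3^qH\nu_w(z)$. For each other chunk it is at most $1\le q^wH\nu_w(z)$. Hence
\[
P(b'_Pg)\le(3^qH)^{W/w}q^{wH}\,\nu(g).
\]
Choose $w$ with $\log(3^qH)\le\varepsilon w/2$, and then take $W$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:indep}]
Fix $\varepsilon>0$, take $w$ from Lemma~\ref{le:steer}, and let $n$ be large. Constants may depend on $w$. Cut $X$ into consecutive segments of length $W=w\lfloor\sqrt n\rfloor$, followed by a remainder of fewer than $W$ points.

Write $\m(u)$ for the probability of the prefix $u$. By \eqref{eq:prefix}, $\m(u)\lesssim n\mu(u)$. For $g\in Y^W$, padding $ug$ with zeros shows that $\m(ug)\gtrsim\mu(u)\nu(g)$. Thus
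\begin{equation}\label{eq:cond}
\m(g\,|\,u)\ge\nu(g)/n^2.
\end{equation}
In the same way, $\m(g|u)\ge2^{-O(W)}$ for any $g$ of length at most $W$.

Let $\sigma$ be a permutation that maps each segment to itself and fixes the remainder. It will be chosen below. The optimiser $a$ handles the segments in turn and then enumerates the remainder. Before each segment, let $u$ be the part of $f$ already probed, let $u'$ be the results so far, and put $\Delta=\log\m(u)-\log\m(u')$.
\begin{itemize}
\item If $\Delta>W$, it uses $b_P$ with $P=\m(\cdot|u)$.
\item If $\Delta<-W$, it uses $b'_P$ with $P=\m(\cdot|u')$.
\item Otherwise it follows $\sigma$.
\end{itemize}
By Lemma~\ref{le:steer} and \eqref{eq:cond}, $\Delta$ rises by at most $\varepsilon W+2\log n$ in the first case and falls by at most this amount in the second. Every segment, and the remainder, changes $\Delta$ by $O(W)$. Initially $\Delta=0$, and finally $\Delta=K(af)-K(f)$. Considering the last time at which $\Delta\le W$, and likewise the last time at which $\Delta\ge-W$, we obtain for every $\sigma$
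\[
L(a)\le\varepsilon n+O(\sqrt n\log n).
\]

Now draw $f$ and $\sigma$ independently and uniformly, so that $\sigma f$ is uniform too. Every prefix $u$ of length $l$ has $\m(u)\gtrsim q^{-l}$. By Markov's inequality, a uniform prefix has $\m(u)\le n^2q^{-l}$ except with probability $n^{-2}$. With probability $1-o(1)$, this holds for all prefixes of $f$ and $\sigma f$. By induction over the segments, $|\Delta|=O(\log n)$ then holds throughout the run, and $af=\sigma f$.

Given $f$, the vector $\sigma f$ is uniform among the vectors with the same remainder and the same histogram on each segment. There are only $2^{o(n)}$ such classes. So with probability $1-o(1)$, the class of $f$ has size at least $q^n2^{-o(n)}$. Counting programs then gives $K(\sigma f|f^*)\ge n\log q-o(n)$ with probability $1-o(1)$.

Fix a $\sigma$ for which this bound and $af=\sigma f$ both hold for a $1-o(1)$ fraction of the functions. Letting $\varepsilon$ tend to $0$ sufficiently slowly with $n$ completes the proof.
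\end{proof}

\end{document}
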